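# A frequency-domain Lyapunov function for inexact policy iteration: an inverse-logarithmic noise margin for multi-input continuous-time LQR

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns Kleinman's policy iteration for the continuous-time linear quadratic regulator when every block of the evaluated matrix, including the control weight, is corrupted at every step. The plant is controllable with any number of inputs, the weights are positive definite, and errors are measured relative to the weights. We prove input-to-state stability from all stabilizing initial gains under two conditions: the total error stays below a fixed number less than one, and the error in the control weight is at most $1/(300+40\log\nu)$, where $\nu$ is the controllability index. If the total error $\delta$ is at most $1/(300+40\log n)$, where $n$ is the state dimension, the excess cost under input noise obeys a plant-independent estimate. Its transient decays like $(1-1/(200n))^i$, and its ultimate bound is $8\delta^2$ times the optimal cost. Examples show that this rate has the optimal order in $n$, that the factor $8$ cannot be reduced below $1$, and that no margin for the control weight above $1/2$ holds for all plants. Whether the logarithm can be removed is left open.

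**Keywords** Policy optimization · Policy iteration (PI) · Input-to-state stability (ISS) · Sensitivity integral · Riesz projection

## 1 Introduction

Many reinforcement learning algorithms alternate between evaluating a policy and improving it. For the continuous-time linear quadratic regulator (LQR), this scheme is Kleinman's policy iteration (PI) [1], which is also a Gauss–Newton method of policy optimization. With exact evaluations it converges from any stabilizing gain. Evaluations computed from data are never exact, so one needs to know how much error the iteration tolerates and how much performance is lost.

Input-to-state stability (ISS) [2] is the usual language for these questions. Pang, Bian and Jiang [3] proved local ISS of Kleinman's iteration, and robustness from any stabilizing gain for a noise level depending on that gain. Cui and Jiang [4] made the noise bound and the ultimate neighborhood explicit by a Lyapunov argument. Their Theorem 2 is our starting point. If the initial cost gap is at most $h$, it admits noise of order $h^{-3/2}$ for large $h$, and the coefficient of its quadratic gain is of order $h^4$.

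Margins independent of the initial gain were later obtained for gradient and Newton flows [5], and for a Gauss–Newton method with additive perturbations and a step size restricted by the current gain [6]. In discrete time, the guarantees of [7–9] are local or depend on the initial policy. The recent paper [10] gives explicit local constants and shows that the cost error is of exactly quadratic order. The constants in these results depend on the conditioning of the plant.

Errors in the control weight are the main obstacle to a uniform result for the full Kleinman step. They act multiplicatively on the gain, so they do not become negligible when the gain is large. A relative error $\delta$ can change the cost by a fraction of order $\delta^2$, while an exact step may remove only a fraction of order $1/n$. Balancing these two effects requires $\delta$ to be of order $n^{-1/2}$.

This paper makes three contributions, all for controllable continuous-time plants with positive definite weights. Firstly, for any number of inputs, we obtain a margin of order $1/\log(2\nu)$ for the control weight, while the total relative error may be as large as any fixed number below one (Theorem 2). This margin depends on the plant only through the controllability index $\nu\le n$, and it does not depend on the initial gain. Secondly, for total errors up to order $1/\log(2n)$, we obtain a rate and a relative ISS gain that are the same for all plants of order $n$ (Theorem 1). The gain is asymptotically exact as $\delta\log(2n)\to0$. Finally, we introduce the Lyapunov function behind both results. It is built from the part of a Bode sensitivity integral lying above a small threshold, and only an exponentially small fraction of the noise crosses that threshold.

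Several ingredients are classical. The frequency-domain identities are forms of Kalman's return-difference equality [11] and Bode's integral [12]. The description of a Newton step by an analytic projection goes back to the spectral factorization algorithms of Wilson [13] and Anderson [14].

Section 2 states the problem. Section 3 contains the robustness analysis. Section 4 gives examples that limit possible improvements, and Sect. 5 concludes.

**Notations** $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\underline\lambda$ is the smallest eigenvalue, and $\log$ is the natural logarithm. We write $|X|^2=X^{\mathrm H}X$. A scalar added to a matrix stands for a multiple of the identity. For Hermitian $X$, $X_+$ is its positive part. Since $\operatorname{Tr}X_+$ is the maximum of $\operatorname{Tr}V^{\mathrm H}XV$ over matrices $V$ with orthonormal columns, it is monotone and subadditive in $X$.

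Transfer functions are evaluated at $s=\mathrm j\omega$. For a matrix function $f$ of $\omega$,

$$\langle f\rangle=\frac1{2\pi}\int_{\mathbb R}\operatorname{Tr}f\,\mathrm d\omega,\qquad \|f\|_p=\langle|f|^p\rangle^{1/p},\qquad \|f\|_\infty=\operatorname{ess\,sup}_\omega\|f(\omega)\|.$$

$\mathcal P$ is the entrywise orthogonal projection of $L^2$ onto the Hardy space $H^2$ of the right half-plane.

## 2 Preliminaries and problem formulation

### 2.1 Policy iteration for continuous-time LQR

Consider the system and cost

$$\dot x=Ax+Bu,\qquad \int_0^\infty\left(x^{\mathrm T}Qx+u^{\mathrm T}Ru\right)\mathrm dt,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m. \tag{1}$$

The following assumption holds throughout.

**Assumption 1** $(A,B)$ is controllable, $Q\succ0$ and $R\succ0$.

The controllability index $\nu$ is the least $k$ for which $[B,AB,\dots,A^{k-1}B]$ has rank $n$. A gain $K$ is stabilizing if $A_K=A-BK$ is Hurwitz. Its cost matrix $P_K\succ0$ then solves

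$$A_K^{\mathrm T}P_K+P_KA_K+Q+K^{\mathrm T}RK=0. \tag{2}$$

Let $K'=R^{-1}B^{\mathrm T}P_K$. The optimal gain $K^*$ satisfies $(K^*)'=K^*$, and $P^*=P_{K^*}\preceq P_K$ for all stabilizing $K$. Write $A_*=A_{K^*}$ and

$$M(P)=\begin{bmatrix}Q+A^{\mathrm T}P+PA&PB\\B^{\mathrm T}P&R\end{bmatrix}=\begin{bmatrix}M_{xx}&M_{ux}^{\mathrm T}\\M_{ux}&M_{uu}\end{bmatrix}. \tag{3}$$

**Procedure 1** (Exact PI [1])

1. *Policy evaluation: compute $M(P_{K_i})$ from (2) and (3).*
2. *Policy improvement: set $K_{i+1}=M_{uu}^{-1}M_{ux}=K_i'$.*

### 2.2 Problem formulation

**Problem 1** *Suppose that $M(P_{K_i})$ is perturbed at every step. Find a noise margin that is valid for all stabilizing initial gains and any number of inputs, and an ISS estimate that does not depend on the conditioning of the plant.*

## 3 Robustness analysis of policy iteration

### 3.1 Inexact policy iteration and the cost gap

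We use the error model of [3, 4]. The errors may depend on the iterates in any way.

**Procedure 2** (Inexact PI)

1. *Inexact policy evaluation: obtain $\hat M_i=M(\hat P_i)+\Delta M_i$, where $\hat P_i=P_{\hat K_i}$.*
2. *Inexact policy improvement: set $\hat K_{i+1}=\hat M_{uu,i}^{-1}\hat M_{ux,i}$.*

Define the relative errors

$$\Delta_i=[\Delta_{x,i},\ \Delta_{u,i}]=R^{-1/2}\left[\Delta M_{ux,i}Q^{-1/2},\ \Delta M_{uu,i}R^{-1/2}\right], \tag{4}$$

and let $\delta=\sup_i\|\Delta_i\|$ and $\delta_u=\sup_i\|\Delta_{u,i}\|$. The margins will be expressed through

$$\bar\delta(k)=\frac1{300+40\log k}.$$

Performance is measured by

$$\mathcal V(K)=\operatorname{Tr}\left(BR^{-1}B^{\mathrm T}(P_K-P^*)\right),\qquad J^*=\operatorname{Tr}\left(BR^{-1}B^{\mathrm T}P^*\right). \tag{5}$$

These are the excess and the optimal stationary costs when white noise of intensity $R^{-1}$ is added to the input.

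Replacing $u$ by $R^{1/2}u$ leaves (4) and (5) unchanged, so the lemmas and proofs take $R=I$. We write $K_+$ for the gain obtained from $K$ by one step with error $\Delta$. With $C_L=\begin{bmatrix}Q^{1/2}\\-L\end{bmatrix}$, that step reads

$$K_+-K'=\Delta C_{K_+}=(I+\Delta_u)^{-1}\Delta C_{K'}. \tag{6}$$

Completing the square in (2) gives, for every gain $L$,

$$A_L^{\mathrm T}P_K+P_KA_L+|C_L|^2=|L-K'|^2-|K-K'|^2. \tag{7}$$

**Lemma 1** *If $K$ is stabilizing and $\|\Delta\|\le\delta<1$, then $K_+$ is well defined and stabilizing, and*

$$P_{K_+}-P_K\preceq\int_0^\infty\left|(K_+-K')e^{A_{K_+}t}\right|^2\mathrm dt\preceq\delta^2P_{K_+}. \tag{8}$$

*In particular, $K'$ is stabilizing.*

**Proof** The matrix $I+\Delta_u$ is invertible, and (6) gives $|K_+-K'|^2\preceq\delta^2|C_{K_+}|^2$. Hence (7) with $L=K_+$ yields $A_{K_+}^{\mathrm T}P_K+P_KA_{K_+}\prec0$, so $K_+$ is stabilizing. Subtracting the Lyapunov equation of $K_+$ from (7) and integrating gives (8). □

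The next lemma shows that $\mathcal V$ controls the whole cost matrix.

**Lemma 2** *Let $W=\int_0^1e^{A_*t}BR^{-1}B^{\mathrm T}e^{A_*^{\mathrm T}t}\mathrm dt$. For every stabilizing $K$,*

$$0\preceq P_K-P^*\preceq\left(e^{\mathcal V(K)}-1\right)W^{-1}.$$

**Proof** Put $X=P_K-P^*$ and $\tau=\mathcal V(K)$, so that $XBB^{\mathrm T}X\preceq\tau X$. By (7) with $L=K^*$, we have $A_*^{\mathrm T}X+XA_*\preceq XBB^{\mathrm T}X$. Along $\dot x=A_*x+Bu$ with $x(0)=0$, the function $y=x^{\mathrm T}Xx$ therefore satisfies $\dot y\le\tau y+2\sqrt{\tau y}\,\|u\|$. Consequently,

$$y(1)\le\left(\sqrt\tau\int_0^1e^{\tau(1-t)/2}\|u\|\,\mathrm dt\right)^2\le(e^\tau-1)\int_0^1\|u\|^2\mathrm dt.$$

By controllability, any $x(1)$ can be reached with energy $x(1)^{\mathrm T}W^{-1}x(1)$. □

### 3.2 A Lyapunov function in the frequency domain

For a gain $L$, let

$$G_L=(sI-A_L)^{-1}B,\qquad S_L=I-(L-K^*)G_L.$$

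Thus $S_L$ is the sensitivity of the loop $L$ relative to the optimal loop. For two gains $L_1,L_2$ and $D=I-(L_2-L_1)G_{L_2}$, the resolvent identity gives

$$G_{L_2}=G_{L_1}D,\qquad S_{L_2}=S_{L_1}D,\qquad D^{-1}=I+(L_2-L_1)G_{L_1}. \tag{9}$$

In particular, $G_L=G_{K^*}S_L$ and $S_L^{-1}=I+(L-K^*)G_{K^*}$.

**Lemma 3** *Let $K$ be stabilizing and $\psi_K=(K'-K)G_K$. At every frequency,*

$$\|C_KG_K\|\le1+\|S_K\|, \tag{10}$$

$$|S_K|^2=I+\psi_K+\psi_K^{\mathrm H},\qquad |S_{K'}|^2=I-|(K-K')G_{K'}|^2. \tag{11}$$

*Moreover, $\ell_K:=-\log|S_{K'}|^2$ is positive semidefinite and $\mathcal V(K)=\langle\ell_K\rangle$.*

**Proof** For stabilizing $L$, let $T_L=C_LG_L+\begin{bmatrix}0\\I\end{bmatrix}$. Multiply (7) by $G_L^{\mathrm H}$ on the left and by $G_L$ on the right. Since $A_LG_L=\mathrm j\omega G_L-B$, this gives

$$|T_L|^2=|I-(L-K')G_L|^2-|(K-K')G_L|^2.$$

The choice $K=K^*$ shows that $|T_L|^2=|S_L|^2$, which implies (10). The choices $L=K$ and $L=K'$ then give (11), and so $\ell_K\succeq0$.

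A real Hurwitz polynomial $b(s)=s^n+b_1s^{n-1}+\cdots$ satisfies

$$\frac1{2\pi}\int_{\mathbb R}\log\left|b(\mathrm j\omega)/\omega^n\right|^2\mathrm d\omega=b_1,$$

as one checks on its linear and quadratic factors. Since $\det S_{K'}^{-1}=\det(sI-A_{K'})/\det(sI-A_*)$, we obtain $\langle\ell_K\rangle=\operatorname{Tr}A_*-\operatorname{Tr}A_{K'}=\mathcal V(K)$. □

For $t\ge0$, define

$$F_t(K)=\left\langle(\ell_K-t)_+\right\rangle,\qquad N_t(K)=\left\langle\mathbf 1_{(t,\infty)}(\ell_K)\right\rangle.$$

Then $F_t\le F_0=\mathcal V$, and $N_t$ is the total bandwidth on which eigenvalues of $\ell_K$ exceed $t$. Our Lyapunov function is $F_\lambda$, for a small $\lambda>0$, plus a small multiple of $\mathcal V$. The following lemma says that a large value of $F_t$ requires a large bandwidth.

**Lemma 4** *For all stabilizing $K$ and all $t>0$, the inequality*

$$F_t(K)\le18\kappa N_t(K)+c_0 \tag{12}$$

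*holds in each of the following cases:*

1. *$\kappa=n$ and $c_0=0$;*
2. *$\kappa=\nu^{10/9}$, with a constant $c_0$ depending only on $A,B,Q,R$.*

**Proof** Let $U=S_{K'}^{-1}=I+(K'-K^*)G_{K^*}$. The eigenvalues of $\ell_K$ are the logarithms of the squared singular values of $U$.

*Case 1.* We use the Remez inequality [15, Sect. 5.1] in the following form. If $q$ is a polynomial of degree at most $n$, $\mathcal I$ is a bounded interval, and $\Omega\subset\mathcal I$ has positive measure, then

$$\sup_{\mathcal I}|q|\le\left(\frac{4\operatorname{mes}\mathcal I}{\operatorname{mes}\Omega}\right)^n\sup_\Omega|q|. \tag{13}$$

Complex coefficients are covered by applying the real case to $\operatorname{Re}(e^{\mathrm j\phi}q)$.

Let $a(s)=\det(sI-A_*)$ and $f=\operatorname{Tr}(\ell_K-t)_+$. In terms of exterior powers,

$$e^{f/2}=\max_{0\le k\le m}e^{-kt/2}\left\|\wedge^kU\right\|.$$

By the Schur complement formula, $a$ times any minor of $U$ is a polynomial of degree at most $n$. Hence $|a|e^{f/2}$ is a supremum of moduli of such polynomials, and it satisfies (13) as well.

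The set $E=\{f>0\}$ is bounded, and $\operatorname{mes}E\le2\pi N_t$. By the rising sun lemma [16], $E$ is covered up to a null set by disjoint intervals $\mathcal I$ with $\operatorname{mes}(E\cap\mathcal I)=\frac12\operatorname{mes}\mathcal I$. On each of them, (13) with $\Omega=\mathcal I\setminus E$ gives

$$f\le2n\log8+2g,\qquad g:=\log\left(\sup_{\mathcal I}|a|\,\big/\,|a|\right).$$

Applying (13) to $a$ shows that the fraction of $\mathcal I$ on which $g\ge y$ is at most $\min\{1,4e^{-y/n}\}$. Thus the mean of $g$ is at most $n(1+\log4)$. The mean of $f$ on $\mathcal I$ is then at most $2n(1+\log32)\le9n$. Summing over the intervals proves Case 1.

*Case 2.* By the Brunovský canonical form, there is a gain $K^\circ$ with $A_{K^\circ}^\nu=0$. Therefore

$$\Pi(1/\omega):=I+(K'-K^\circ)G_{K^\circ}(\mathrm j\omega)$$

defines a matrix polynomial $\Pi$ of degree at most $\nu$, with $\Pi(0)=I$. Let $k_t(\omega)$ count the singular values of $\Pi(1/\omega)$ above $e^{t/2}$, and put

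$$N_t^\Pi=\frac1{2\pi}\int_{\mathbb R}k_t\,\mathrm d\omega,\qquad F_t^\Pi=\int_t^\infty N_y^\Pi\,\mathrm dy.$$

These are the analogues of $N_t$ and $F_t$ with $\Pi$ in place of $U$.

For real $x\ge\nu$, Lagrange interpolation gives

$$\Pi(z)=\sum_{l=0}^\nu\gamma_l\Pi(lz/x),\qquad \sum_l|\gamma_l|\le\sum_l\frac{x^\nu}{l!(\nu-l)!}\le\left(\frac{2ex}\nu\right)^\nu=:e^{y/2}.$$

Take $z=1/\omega$. For $l\ge1$, the matrix $\Pi(lz/x)$ is the sum of a matrix of norm at most $e^{t/2}$ and a matrix of rank $k_t(x\omega/l)$. Hence $k_{t+y}(\omega)\le\sum_{l=1}^\nu k_t(x\omega/l)$. Integrating in $\omega$ gives $N_{t+y}^\Pi\le(\nu^2/x)N_t^\Pi$. Combined with monotonicity in $t$, this yields

$$N_{t+y}^\Pi\le\min\left\{1,\,2e\nu e^{-y/(2\nu)}\right\}N_t^\Pi\qquad\text{for all }y\ge0.$$

Thus $F_t^\Pi\le bN_t^\Pi$, where $b=2\nu(2+\log2\nu)$.

By (9), $U=\Pi\,\Xi$ with $\Xi=I-(K^*-K^\circ)G_{K^*}$. The function $\Xi$ is bounded, independent of $K$, and tends to $I$ at infinity. Choose $\omega_0$ and $c\ge1$ so that $\|\Xi^{\pm1}\|^2\le e$ for $|\omega|\ge\omega_0$ and $\|\Xi\|^2\le e^c$ everywhere. Comparing singular values gives

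$$F_{t+2}\le F_{t+1}^\Pi+\frac{cm\omega_0}\pi,\qquad N_{t+1}^\Pi\le N_t+\frac{m\omega_0}\pi.$$

Since $F_t\le2N_t+F_{t+2}$, we get $F_t\le(2+b)N_t+(b+c)m\omega_0/\pi$. Finally, $2+b\le\nu(18+2\log\nu)\le18\nu^{10/9}$. □

We also need a bound for $\mathcal P$ that does not depend on the matrix size. Such bounds are known in the theory of noncommutative Hardy spaces [17]. To obtain an explicit constant, we adapt M. Riesz's argument for even exponents [18].

**Lemma 5** *Let $Y\in L^1\cap L^\infty$ be Hermitian-valued. Then $\|\mathcal PY\|_2^2=\frac12\|Y\|_2^2$, and $\|\mathcal PY\|_p\le\frac p2\|Y\|_p$ for every even $p\ge6$.*

**Proof** The decomposition $Y=\mathcal PY+(\mathcal PY)^{\mathrm H}$ is orthogonal, which gives the first claim.

Write $2\mathcal PY=Y+\mathrm j\tilde Y$, with $\tilde Y$ Hermitian. The scalar Riesz projection is bounded on $L^p$, so the entries of $\mathcal PY$ lie in $H^p$. Hence $\operatorname{Tr}(\tilde Y-\mathrm jY)^p$ lies in $H^1$ and has zero integral.

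In the expansion of this power, the sum of all words containing $Y$ exactly $k$ times is Hermitian. Taking real parts and using Hölder's inequality for traces, we obtain

$$\|\tilde Y\|_p^p\le\sum_{k\ge2,\ k\text{ even}}\binom pk\|Y\|_p^k\|\tilde Y\|_p^{p-k}.$$

If $\tilde Y\ne0$, this implies $\cosh(p\|Y\|_p/\|\tilde Y\|_p)\ge2>\cosh1.3$. Therefore $\|\mathcal PY\|_p\le\frac12(1+p/1.3)\|Y\|_p\le\frac p2\|Y\|_p$. □

### 3.3 One step of the inexact iteration

In this subsection, $K$ is stabilizing and $\|\Delta\|\le\delta<1$. We abbreviate

$$\mathcal V=\mathcal V(K),\qquad \ell=\ell_K,\qquad Z=I-e^{-\ell},\qquad \chi=\ell-Z\succeq0.$$

The error enters through the stable, strictly proper function

$$w=-(K_+-K')G_{K_+}=-\Delta C_{K_+}G_{K_+}.$$

By (9), $S_{K_+}=S_{K'}(I+w)$. Since $\|S_{K'}\|\le1$, it follows from (10) that at every frequency

$$\|C_{K_+}G_{K_+}\|\le2+\|w\|. \tag{14}$$

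**Lemma 6** *The function $w$ satisfies*

$$\|w\|_\infty\le\frac{2\delta}{1-\delta},\qquad \|(I+w)^{\pm1}\|_\infty\le\frac{1+\delta}{1-\delta},$$

$$\mathcal V(K_+)-\mathcal V\le\|w\|_2^2\le\frac{\delta^2}{1-\delta^2}(J^*+\mathcal V).$$

**Proof** By (14), $\|w\|\le\delta(2+\|w\|)$, which gives the first bound. By (6) and (9),

$$(I+w)^{-1}=I+(I+\Delta_u)^{-1}\Delta C_{K'}G_{K'},$$

and $\|C_{K'}G_{K'}\|\le2$ by (10). This gives the second bound. The last two inequalities follow from (8) and Parseval's identity. □

For $v\in L^2\cap L^\infty$ with $(I+v)^{-1}$ bounded, define

$$\psi[v]=v+\mathcal P\left(|v|^2-(I+v)^{\mathrm H}Z(I+v)\right),\qquad \xi[v]=\psi[v](I+v)^{-1}.$$

The next lemma bounds all the truncated integrals after one step.

**Lemma 7** *For every $t\ge0$,*

$$F_t(K_+)\le\left\langle\left(\chi+|\xi[w]|^2-t\right)_+\right\rangle. \tag{15}$$

**Proof** Let $\psi=\psi_{K_+}$. By (11),

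$$\psi+\psi^{\mathrm H}=|S_{K_+}|^2-I=w+w^{\mathrm H}+|w|^2-(I+w)^{\mathrm H}Z(I+w).$$

Both $\psi$ and $w$ lie in $H^2$, so applying $\mathcal P$ shows that $\psi=\psi[w]$.

Put $\xi=\xi[w]$ and $\Phi=(I+\psi)(I+w)^{-1}$. By (9), $S_{K_+}=S_{(K_+)'}(I+\psi)$, so $e^{\ell_{K_+}}=\Phi e^\ell\Phi^{\mathrm H}$. Also $|I+\psi|^2=|S_{K_+}|^2+|\psi|^2$, so $|\Phi|^2=e^{-\ell}+|\xi|^2$. Hence the eigenvalues of $e^{\ell_{K_+}}$ are the generalized eigenvalues of the positive definite pair $(e^{-\ell}+|\xi|^2,\ e^{-\ell})$.

Fix a frequency, and suppose that $k$ of these eigenvalues exceed $e^t$. Let the columns of $V$ be an orthonormal basis of the span of the corresponding generalized eigenvectors, chosen so that $V^{\mathrm H}e^{-\ell}V$ is diagonal. Then

$$\operatorname{Tr}(\ell_{K_+}-t)_+=\log\det V^{\mathrm H}(e^{-\ell}+|\xi|^2)V-\log\det V^{\mathrm H}e^{-\ell}V-kt.$$

Since $\log\det X\le\operatorname{Tr}(X-I)$, the first term is at most $\operatorname{Tr}V^{\mathrm H}(|\xi|^2-Z)V$. Jensen's inequality, applied to each column of $V$, gives $-\log\det V^{\mathrm H}e^{-\ell}V\le\operatorname{Tr}V^{\mathrm H}\ell V$. The right-hand side is therefore at most

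$$\operatorname{Tr}V^{\mathrm H}(\chi+|\xi|^2-t)V\le\operatorname{Tr}(\chi+|\xi|^2-t)_+.$$

Integration over $\omega$ gives (15). □

We now derive the dissipation inequalities. The auxiliary function $v$ below will be either $w$ or its high-frequency part.

**Lemma 8** *Let $(\kappa,c_0)$ be as in Lemma 4, and let $0<\sigma\le1/300$. Put*

$$\epsilon=50\sigma^2,\qquad \lambda=-\log(1-\epsilon),\qquad \theta=4e^{-1/(36\sigma)}.$$

*Suppose that $v$ and $\eta\ge0$ satisfy*

$$\|v\|_\infty\le2.01\sigma,\qquad \|v\|_2^2\le1.01\eta+\mathcal V/1000, \tag{16}$$

*and let $\mathcal E=1000\|\xi[w]-\xi[v]\|_2^2$. Then*

$$F_\lambda(K_+)\le F_\lambda(K)-\frac{F_\lambda(K)-c_0}{100\kappa}+\theta(\mathcal V+\eta)+\mathcal E, \tag{17}$$

$$\mathcal V(K_+)\le F_\lambda(K)+0.01\mathcal V+6.2\eta+\mathcal E. \tag{18}$$

**Proof** *Step 1: splitting at the threshold.* Write $F=F_\lambda(K)$, $Z_0=(Z-\epsilon)_+$ and $Z_1=Z-Z_0$. Then $0\preceq Z_1\preceq\epsilon I$, $\langle Z_1\rangle\le\mathcal V$, and

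$$Z_0=(1-\epsilon)\left(I-e^{-(\ell-\lambda)_+}\right).$$

On $[0,\infty)$, the function $x-1+e^{-x}$ is increasing, is at most $x^2/2$, and equals $\lambda-\epsilon$ at $x=\lambda$. Since $\lambda/2\le26\sigma^2$, it follows that

$$\left\langle(\chi-(\lambda-\epsilon))_+\right\rangle=F-\langle Z_0\rangle,\qquad \langle\chi\rangle\le F-\langle Z_0\rangle+26\sigma^2\mathcal V. \tag{19}$$

Apply (12) at $t=\lambda+y$, multiply by $e^{-y}$ and integrate over $y>0$. This gives

$$F-\frac{\langle Z_0\rangle}{1-\epsilon}\le18\kappa\frac{\langle Z_0\rangle}{1-\epsilon}+c_0,\qquad\text{and hence}\qquad F\le20\kappa\langle Z_0\rangle+c_0. \tag{20}$$

*Step 2: splitting $\xi[w]$.* Let $D=I+v$, so that $\|D^{\pm1}\|_\infty^2\le1.02$. The function $Y=|v|^2-D^{\mathrm H}Z_1D$ is a difference of positive semidefinite matrices. By (16),

$$\|Y\|_\infty\le51\sigma^2,\qquad \|Y\|_1\le1.03(\mathcal V+\eta).$$

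We have $\xi[w]=\xi_0+\xi_1+\xi_2+\xi_3$, where

$$\xi_0=-\mathcal P(D^{\mathrm H}Z_0D)\,D^{-1},\quad \xi_1=vD^{-1},\quad \xi_2=(\mathcal PY)D^{-1},\quad \xi_3=\xi[w]-\xi[v].$$

Using Lemma 5, $Z_0^2\preceq Z_0$ and $\|Y\|_2^2\le\|Y\|_\infty\|Y\|_1$, we get

$$\|\xi_0\|_2^2\le0.531\langle Z_0\rangle,\qquad \|\xi_1\|_2^2\le1.02\|v\|_2^2,\qquad \|\xi_2\|_2^2\le27\sigma^2(\mathcal V+\eta). \tag{21}$$

The reciprocals of $1.503,\ 6,\ 6,\ 1000$ sum to less than one, so the Cauchy–Schwarz inequality yields

$$|\xi[w]|^2\preceq1.503|\xi_0|^2+6|\xi_1|^2+6|\xi_2|^2+1000|\xi_3|^2. \tag{22}$$

Taking $t=0$ in (15) and inserting (19), (21) and (22), we obtain

$$\mathcal V(K_+)\le F-\tfrac15\langle Z_0\rangle+26\sigma^2\mathcal V+6.12\|v\|_2^2+162\sigma^2(\mathcal V+\eta)+\mathcal E.$$

With (16) and $\sigma\le1/300$, this implies (18).

*Step 3: the part of the noise that crosses the threshold.* Take $t=\lambda=(\lambda-\epsilon)+25\sigma^2+25\sigma^2$ in (15), and note that $6|\xi_1|^2\preceq25\sigma^2I$. By (19), (21), (22) and the subadditivity of $\operatorname{Tr}(\cdot)_+$,

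$$F_\lambda(K_+)\le F-\tfrac15\langle Z_0\rangle+\left\langle\left(6|\xi_2|^2-25\sigma^2\right)_+\right\rangle+\mathcal E. \tag{23}$$

Let $p\ge8$ be the largest even integer not exceeding $1/(36\sigma)$. Lemma 5 gives

$$\|\xi_2\|_p^p\le(0.505p)^p(51\sigma^2)^{p-1}\|Y\|_1.$$

Since $(x-1)_+\le x^{p/2}$ for $x\ge0$, and $13p\sigma\le e^{-1}$,

$$\left\langle\left(6|\xi_2|^2-25\sigma^2\right)_+\right\rangle\le25\sigma^2\left(\frac{\sqrt6}{5\sigma}\right)^p\|\xi_2\|_p^p\le\frac{25}{51}(13p\sigma)^p\|Y\|_1\le0.51e^{-p}(\mathcal V+\eta).$$

As $p>1/(36\sigma)-2$, the last expression is at most $\theta(\mathcal V+\eta)$. Substituting this and (20) into (23) proves (17). □

### 3.4 Input-to-state stability

Since $e^{300/36}>4000$, the constant $\theta$ of Lemma 8 satisfies

$$\theta\le\frac1{1000\,k^{10/9}}\qquad\text{whenever }\sigma\le\bar\delta(k). \tag{24}$$

We first prove the estimate with plant-independent constants.

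**Theorem 1** *Under Assumption 1, let $\hat K_0$ be any stabilizing gain and suppose that $\delta\le\bar\delta(n)$. Then Procedure 2 is well defined, every $\hat K_i$ is stabilizing, and*

$$\mathcal V(\hat K_i)\le2\left(1-\frac1{200n}\right)^i\mathcal V(\hat K_0)+8\delta^2J^*\qquad\text{for all }i\ge0. \tag{25}$$

*Moreover, there is an absolute constant $c_a$ such that, for $0<\delta\le\bar\delta(n)$,*

$$\limsup_{i\to\infty}\mathcal V(\hat K_i)\le\left(1+c_a\left(\delta+\sqrt n\,e^{-1/(72\delta)}\right)\right)\delta^2J^*. \tag{26}$$

**Proof** Lemma 1 gives well-posedness and stability. The argument below uses only $\|\Delta_i\|\le\delta$, so we may assume $\delta>0$ and recover the case $\delta=0$ as a limit.

By Lemma 6, condition (16) holds at each step with $\sigma=\delta$, $v=w$ and $\eta=\delta^2J^*$. Thus $\mathcal E=0$. Take $(\kappa,c_0)=(n,0)$ and $r=1/(200n)$, so that $\theta\le r/5$ by (24). With $F^{(i)}=F_\lambda(\hat K_i)$ and $\mathcal V_i=\mathcal V(\hat K_i)$, Lemma 8 becomes

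$$F^{(i+1)}\le(1-2r)F^{(i)}+\theta(\mathcal V_i+\eta),\qquad \mathcal V_{i+1}\le F^{(i)}+0.01\mathcal V_i+6.2\eta. \tag{27}$$

Let $z_i=(1-r)^i\mathcal V_0$. We claim that $F^{(i)}\le z_i+\eta$ and $\mathcal V_i\le2z_i+8\eta$. This holds for $i=0$. If it holds for $i$, then

$$F^{(i+1)}\le(1-1.6r)z_i+(1-0.2r)\eta,\qquad \mathcal V_{i+1}\le1.02z_i+7.28\eta,$$

so it holds for $i+1$. This proves (25).

Next, (25) and (27) give $\limsup F^{(i)}\le900n\theta\eta$. By (15) with $t=0$, (19) and the triangle inequality,

$$\mathcal V_{i+1}\le F^{(i)}+26\delta^2\mathcal V_i+\left(\|\xi_0\|_2+\|\xi_1\|_2+\|\xi_2\|_2\right)^2.$$

By (21), $\|\xi_0\|_2^2\le F^{(i)}$ and $\|\xi_2\|_2^2\le27\delta^2(\mathcal V_i+\eta)$. By Lemma 6,

$$\|\xi_1\|_2^2\le\frac{\eta+\delta^2\mathcal V_i}{(1-2.01\delta)^2(1-\delta^2)}.$$

Now use $\limsup\mathcal V_i\le8\eta$ and $n\theta\le1$. We obtain $\limsup\mathcal V_i\le(1+O(\delta+\sqrt{n\theta}))\eta$ with an absolute implied constant, which is (26). □

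For ISS alone, the logarithmic restriction is needed only on the control-weight block, and $n$ can be replaced by $\nu$.

**Theorem 2** *Under Assumption 1, fix $\delta_1\in(0,1)$. There exist $c_1,c_2>0$ and $\varrho\in(0,1)$, depending only on $A,B,Q,R,\delta_1$, with the following property. For every stabilizing $\hat K_0$ and every error sequence with*

$$\delta\le\delta_1,\qquad \delta_u\le\frac1{300+40\log\nu}, \tag{28}$$

*Procedure 2 is well defined, every $\hat K_i$ is stabilizing, and*

$$\mathcal V(\hat K_i)\le c_1\varrho^i\mathcal V(\hat K_0)+c_2\delta^2. \tag{29}$$

*Consequently,*

$$\|\hat P_i-P^*\|_F\le\alpha\left(\|\hat P_0-P^*\|_F,\,i\right)+\beta(\delta), \tag{30}$$

*where $\alpha\in\mathcal{KL}$ and $\beta\in\mathcal K$ do not depend on $\hat K_0$, and $\beta(\delta)=O(\delta^2)$.*

**Proof** Lemma 1 gives well-posedness and stability. Let $c$ denote constants depending only on $A,B,Q,R,\delta_1$. Take $\sigma=\bar\delta(\nu)$, Case 2 of Lemma 4, and $r=1/(200\kappa)$. Then $\theta\le r/5$ by (24). Consider one step from $K$ to $K_+$.

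*Step 1: choice of $v$.* Write $w=w_x+w_u$, where

$$w_x=-\Delta_xQ^{1/2}G_{K^*}S_{K_+},\qquad w_u=\Delta_uK_+G_{K_+}.$$

By Lemma 6, $\|S_{K_+}\|_\infty\le c$. Since $G_{K^*}$ is stable and strictly proper, $\|w_x\|_2\le c$. For the same reason, there is an $\omega_1$, independent of $K$ and $\Delta$, such that $\|w_x\|\le\sigma/1000$ outside $\Omega=[-\omega_1,\omega_1]$. By (14), $\|w_u\|\le\sigma(2+\|w\|)$. Hence $\|w\|\le2.01\sigma$ outside $\Omega$.

Parseval's identity gives $\|w_u\|_2^2\le\sigma^2(J^*+\mathcal V(K_+))$. With Lemma 6, this yields

$$\|w\|_2^2\le c+2\sigma^2\left(\mathcal V+\|w\|_2^2\right).$$

Therefore $v=w\mathbf 1_{\mathbb R\setminus\Omega}$ satisfies (16), with $\eta$ depending only on $A,B,Q,R,\delta_1$.

*Step 2: the remainder $\mathcal E$.* We have

$$\xi[w]-\xi[v]=(\psi[w]-\psi[v])(I+w)^{-1}+\psi[v]\left((I+w)^{-1}-I\right)\mathbf 1_\Omega.$$

The difference $\psi[w]-\psi[v]$ has the form $f_1+\mathcal Pf_2$, where $f_1$ and $f_2$ are supported in $\Omega$ and bounded by $c$. The first term thus has $L^2$ norm at most $c$.

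On $\Omega$ we have $\psi[v]=\mathcal PH$, where $H=|v|^2-(I+v)^{\mathrm H}Z(I+v)$. Here $\|H\|_\infty\le2$ and $\|H\|_1\le c(1+\mathcal V)$. Hölder's inequality and Lemma 5 give

$$\|\psi[v]\mathbf 1_\Omega\|_2\le c\|H\|_6\le c(1+\mathcal V)^{1/6}.$$

It follows that $\mathcal E\le c(1+\mathcal V)^{1/3}\le r\mathcal V/10+c$.

*Step 3: the Lyapunov inequality.* Let $\mathcal L=F_\lambda+\frac r2\mathcal V$, so that $\frac r2\mathcal V\le\mathcal L\le2\mathcal V$. By (17) and (18),

$$\mathcal L(K_+)\le(1-1.5r)F_\lambda(K)+0.31r\mathcal V(K)+c\le(1-r)\mathcal L(K)+c.$$

Iterating, we find

$$\mathcal V(\hat K_i)\le\frac4r(1-r)^i\mathcal V(\hat K_0)+c.$$

If $\delta>\bar\delta(n)$, then $c\le c\delta^2/\bar\delta(n)^2$, and we have an estimate of the form (29). If $\delta\le\bar\delta(n)$, Theorem 1 supplies such an estimate. Taking the larger of each pair of constants proves (29).

Finally, let $\gamma(y)=\|W^{-1}\|_F(e^{2y}-1)$. By Lemma 2, (29) and the bound $\mathcal V(\hat K_0)\le\|BR^{-1}B^{\mathrm T}\|_F\|\hat P_0-P^*\|_F$, inequality (30) holds with

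$$\alpha(y,i)=\gamma\left(c_1\varrho^i\|BR^{-1}B^{\mathrm T}\|_F\,y\right),\qquad \beta(\delta)=\gamma(c_2\delta^2).\qquad\square$$

**Remark 1** In the unweighted norm used in [4], condition (28) holds with $\delta_1=1/2$ whenever

$$\sup_i\|\Delta M_i\|\le\min\left\{\frac{\underline\lambda(R)}{300+40\log\nu},\ \frac12\sqrt{\underline\lambda(Q)\underline\lambda(R)}\right\}.$$

Unlike the bound in [4, Theorem 2], this involves neither the initial sublevel set nor $P^*$. On any class of plants with bounded controllability index, it is also independent of $n$ and $m$. Fully actuated mechanical systems, for which $\nu=2$, are one such class.

**Remark 2** The numerical constants have not been optimized. For a small, well-conditioned plant started near the optimum, the bound of [4] can admit a numerically larger error in the control weight.

## 4 Examples

Two examples show how far the theorems can be improved.

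**Example 1** (Margin and gain) Let $A=0$ and $B=Q=R=I_n$, so that $K^*=P^*=I$. The error $\Delta=[-I,\ 0]$ sends $K^*$ to the nonstabilizing gain $0$. Thus $\delta_1=1$ cannot be allowed in Theorem 2.

For $k>1$, put

$$K=kI,\qquad \delta=\frac{k^2-1}{2k\sqrt{1+k^2}}<\frac12,\qquad \Delta=\frac\delta{\sqrt{1+k^2}}\,[I,\ -kI].$$

Then $\|\Delta\|=\delta$, $K'=\frac{1+k^2}{2k}I$ and $K-K'=\Delta C_K$. By (6), $K$ is a fixed point of Procedure 2 under this constant error, and

$$\frac{\mathcal V(K)}{J^*}=\frac{(k-1)^2}{2k}\ge\delta^2.$$

Letting $k\to\infty$ shows that no ultimate bound independent of $\hat K_0$ exists at noise level $1/2$. Margins valid for all plants therefore cannot exceed those of Theorems 1 and 2 by more than a logarithmic factor.

Letting $k\downarrow1$ shows that the factor $8$ in (25) cannot be replaced by a number below $1$. The factor in (26) tends to $1$ as $\delta\log(2n)\to0$, so that bound is asymptotically exact.

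**Example 2** (Rate) Newton's method is known to converge only linearly for critical Riccati equations [19], and a similar slow phase occurs here at high gain. Let $(A,B)$ be the chain $\dot x_1=x_2,\dots,\dot x_n=u$, with $Q=I$, $R=1$ and no errors. Then $e_1^{\mathrm T}G_{K^*}=1/a$, where $a(s)=\det(sI-A_*)$.

For $\rho>0$, let $P$ be the optimal cost matrix for the state weight $I+\rho^{2n}e_1e_1^{\mathrm T}$. Set $K_0=B^{\mathrm T}P+\rho^ne_1^{\mathrm T}$. Completing the square shows that $P$ solves (2) for $K_0$, so $K_0$ is stabilizing. By (11),

$$\ell_{K_0}=\log\left(1+\rho^{2n}/|a(\mathrm j\omega)|^2\right).$$

Also by (11), $\operatorname{Re}(1+\psi_K)\ge1/2$ for every stabilizing $K$. The formula $e^{\ell_{K_+}}=\Phi e^\ell\Phi^{\mathrm H}$ from the proof of Lemma 7 then gives $\ell_{K_i}\ge(\ell_{K_0}-i\log4)_+$.

Substitute $\omega=\rho x$ and let $\rho\to\infty$. Dominated convergence and Fatou's lemma yield

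$$\frac{\mathcal V(K_0)}\rho\to\frac1{\sin(\pi/2n)}\le n,\qquad \liminf_{\rho\to\infty}\frac{\mathcal V(K_i)}\rho\ge\frac{2n}\pi\,2^{-i/n}.$$

Hence an estimate $\mathcal V(K_i)\le c\varrho^i\mathcal V(K_0)$, valid for all $i$ and all stabilizing $K_0$, requires $\varrho\ge2^{-1/n}\ge1-(\log2)/n$. The dependence of the rate in (25) on $n$ is of the optimal order.

## 5 Conclusion

For controllable continuous-time plants with positive definite weights and any number of inputs, inexact PI is ISS from every stabilizing gain under condition (28). The admissible error in the control weight decreases only as the inverse logarithm of the controllability index. For total errors at most $\bar\delta(n)$, the rate and the relative gain are independent of the plant, the rate has the optimal order, and the gain is asymptotically exact.

The best margin for the control weight that is valid for all plants of index at most $\nu$ lies between $1/(300+40\log\nu)$ and $1/2$. We have not determined whether it stays bounded away from zero for multi-input plants as $\nu\to\infty$. The discrete-time iteration has not been treated here.
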